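# The price of adaptation for confidence intervals under shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the value of a monotone or convex function at a point are studied in the white noise model. Cai, Low and Xia (2013) showed that a single interval can have, at every function in the class, expected length within a constant factor of the shortest possible at that function. Here the best factor is determined to second order as the level $1-\alpha$ tends to one. For every sample size it is $1+(\kappa_1J_1+o(1))z_\alpha^{-4/3}$ for monotone functions and $1+(\kappa_2J_2+o(1))z_\alpha^{-8/5}$ for convex functions. The constant $\kappa_k$ is the capacity per unit length of a Gaussian channel with shape constrained input. The constant $J_k$ is the value of a variational problem, and $J_1=1.077\ldots$ is found explicitly.

## 1. Introduction

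A nonparametric confidence interval must cover at every function in the parameter space, while its length matters only at the function that generated the data. A basic question is how much length is lost by not knowing in advance which function that is.

Consider the white noise model
$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad -\tfrac12\le t\le\tfrac12 .$$
Let $F_1$ be the class of nondecreasing functions and $F_2$ the class of convex functions. Let $\mathcal I_\alpha(F_k)$ be the set of intervals that cover $f(0)$ with probability at least $1-\alpha$ for all $f\in F_k$. Writing $L$ for length, the benchmark at $f$ and the *price of adaptation* are
$$L^*_\alpha(f)=\inf_{\mathrm{CI}\in\mathcal I_\alpha(F_k)}E_fL(\mathrm{CI}),\qquad 
\rho_k(\alpha)=\inf_{\mathrm{CI}\in\mathcal I_\alpha(F_k)}\ \sup_{f\in F_k}\frac{E_fL(\mathrm{CI})}{L^*_\alpha(f)} .$$
Both classes are cones, so $\rho_k(\alpha)$ does not depend on $n$.

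Smoothness assumptions alone leave little room for adaptation [Low (1997), Cai and Low (2004), Armstrong and Kolesár (2018)]. Shape constraints do allow it. Dümbgen (2003) obtained rate adaptive bands, and Kwon and Kwon (2020) and Datta, Mukherjee and Sen (2024) treated several covariates. Deng, Han and Zhang (2020) and Deng, Han and Sen (2020) gave intervals with asymptotically exact coverage at a fixed function.

The closest earlier work is Cai, Low and Xia (2013), who introduced the benchmark $L^*_\alpha(f)$ for these classes and proved that $\rho_k(\alpha)$ is bounded for $\alpha\le0.2$. Their bounds are 14.40 and 24 at $\alpha=0.05$, and tend to about 9.97 and 12.33 as $\alpha\to0$. Cai, Chen and Zhu (2023) obtained constant factor results for the minimum and minimizer of a convex function. We know of no published improvement of the bounds on $\rho_k$, and of no published lower bound on the rate at which it could approach one.

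This paper shows that, with $z_\alpha=\Phi^{-1}(1-\alpha)$,
$$\rho_1(\alpha)=1+\frac{\kappa_1J_1+o(1)}{z_\alpha^{4/3}},\qquad 
\rho_2(\alpha)=1+\frac{\kappa_2J_2+o(1)}{z_\alpha^{8/5}},\qquad\alpha\to0. \tag{1}$$
The constants are positive and finite and are defined in Section 2.

The result is obtained in two steps. The lower bound perturbs a fixed function independently on many short intervals. The mutual information between the perturbation and the data is then lost from the evidence against a false value of $f(0)$. The upper bound mixes likelihood ratios over priors for which the loss is no larger.

Several of the tools are classical. Mixtures of likelihood ratios were used for confidence statements by Robbins (1970). The identity between redundancy and capacity comes from information theory [Gallager (1968), Haussler (1997)]. Redundancy appears as the loss of expected log evidence in Grünwald, de Heide and Koolen (2024) and Grünwald, Hao and Balsubramani (2024).

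Section 2 evaluates the benchmark and gives the lower bound. Section 3 constructs and analyzes the intervals. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

## 2. Benchmark and lower bound on the price of adaptation

We take $n=1$ and write
$$z=z_\alpha,\qquad \ell=\log z,\qquad \gamma=2/(2k+1).$$
The rates in (1) are then $z^{\gamma-2}$. Throughout, $z$ is large, $c$ and $C$ are positive absolute constants, and $\|\cdot\|$ is the $L_2$ norm. Convex functions are taken continuous at $\pm\frac12$, which changes neither the data nor $f(0)$. The second derivative measure of a convex $f$ is denoted by $\nu$, and $f^{(k)}$ is the almost everywhere derivative.

### 2.1. Benchmark

There are four one-sided problems $(k,\pm)$, each asking for an upper bound on $\theta=\pm f(0)$. To put them in a common form, define
$$\mathcal U\varphi(t)=\varphi(t)-3\int_0^1s\varphi(st)\,ds,\qquad 
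Q(t)=\int_{0<x/t<1}|x|\Big(1-\frac{x^2}{t^2}\Big)\nu(dx).$$
The operator $\mathcal U$ forms recursive residuals from regression on $t$, as in Brown, Durbin and Evans (1975). The process $\mathcal U\,dY$ is defined by $\int h\,\mathcal U dY=\int(\mathcal U^*h)\,dY$. The four problems use the following notation.

| Problem | Domain $D$ | $dX$ | $\lambda$ | $q$ |
|---|---|---|---|---|
| $(1,+)$ | $(0,\frac12)$ | $dY$ | $1$ | $f-f(0)$ |
| $(1,-)$ | $(-\frac12,0)$ | $-dY$ | $1$ | $f(0)-f$ |
| $(2,+)$ | $(-\frac12,\frac12)$ | $dY$ | $1$ | $f-f(0)$ |
| $(2,-)$ | $(-\frac12,\frac12)$ | $\mathcal U\,dY$ | $\frac12$ | $Q$ |

A *kernel* is a nonnegative $h\in L_2(D)$, which in problem $(2,+)$ must also satisfy $\int th=0$. Every kernel has $\int hq\ge0$. For $a>0$ set
$$K_a=\lambda(a+\beta t-q)_+,\qquad d(a)=\|K_a\|,\qquad y(a)=\lambda\int K_a .$$
In $(2,+)$, $\beta$ is the unique slope for which $\int tK_a=0$; it minimizes $\|K_a\|$. In the other problems $\beta=0$. Subscripts $\pm$ are added when both signs occur.

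**Lemma 1.** *In each problem the following hold.*

(i) *$dX=\lambda(\theta+q)\,dt+d\tilde W$, where $d\tilde W$ is standard white noise.*

(ii) *$d(a)$ is the distance from $f$ to $\{g\in F_k:g(0)=f(0)\pm a\}$, and it is attained at a function $g_{f,a}$.*

(iii) *$d$ is convex and nondecreasing, $d(0+)=0$, $(d^2/2)'=y$, and $d(a)^2\le ay(a)$.*

Thus $\omega(x)=\sup\{a:d(a)\le x\}$ is a one-sided local modulus of continuity. It is concave, and $\omega'(x)=x/y(\omega(x))$. With $Z$ standard normal, put
$$B(f)=\sum_\pm\int_0^\infty\Phi(z-d_\pm(a))\,da=\sum_\pm E[\omega_\pm(z-Z);Z<z].$$
By concavity,
$$B(f)=(1+O(1/z))(\omega_+(z)+\omega_-(z)). \tag{2}$$
The quantity $B(f)$ is the bound of Pratt (1961); see also Armstrong and Kolesár (2018). It is attained by a confidence set that need not be an interval, so the following statement is needed.

**Proposition 1.** *For all $f\in F_k$, $\ B(f)\le L^*_\alpha(f)\le(1+C\ell^2z^{-2})B(f)$.*

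### 2.2. Lower bound

Let $P_h$ be the law of white noise with drift $h$. For a finitely supported prior $\pi$ let $P_\pi=\int P_h\,d\pi$ and $\mathrm{Red}_\pi(h)=\mathrm{KL}(P_h\|P_\pi)$. The *information* of $\pi$ is $\int\mathrm{Red}_\pi\,d\pi$. The *capacity* of a set is the supremum of the information over such priors on it.

A *cell* is a set of functions on an interval of length $\tau$, of the following kind.

- For $k=1$ it consists of all nondecreasing functions with values in a given interval of length $S$.
- For $k=2$ it consists of all convex functions with given end values and with slopes in a given interval of length $S$.

Negatives of these sets are also called cells. A cell is *centered* if $k=1$, or if the slope of the chord is the midpoint of the slope range. Its *size* is $N=\tau(S/\tau)^\gamma$.

**Lemma 2.** *The capacity of a centered cell is a nondecreasing function $c_k(N)$ of its size, and*
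$$\kappa_k:=\lim_{N\to\infty}\frac{c_k(N)}N=\sup_{N>0}\frac{c_k(N)}N\in(0,\infty).$$
*Every cell of size $N$, centered or not, carries a finitely supported prior $\pi$ with $\mathrm{Red}_\pi\le\kappa_kN+1$ on the whole cell.*

For continuous $\phi\in F_k$ and $x>0$, let $a_\pm=\omega_\pm(x)$, $y_\pm=y_\pm(a_\pm)$ and $I_\pm=\{K_{a_\pm}>0\}$, all computed at $\phi$. Define
$$J(\phi,x)=\frac{x^{2-\gamma}}{a_++a_-}\sum_\pm\frac1{y_\pm}\int_{I_\pm}(\phi^{(k)})^\gamma\,dt,\qquad J_k=\sup_{\phi,x}J(\phi,x).$$
This expression is invariant under rescaling either axis, with $x$ rescaled as an $L_2$ norm. Hence any symmetric interval may replace $[-\frac12,\frac12]$.

**Theorem 1.** *For $k=1,2$, every $\mathrm{CI}\in\mathcal I_\alpha(F_k)$, randomized or not, satisfies*
$$\sup_{f\in F_k}\frac{E_fL(\mathrm{CI})}{L^*_\alpha(f)}\ge1+(\kappa_kJ_k-o(1))z^{\gamma-2},$$
*where $o(1)$ depends only on $k$ and $\alpha$.*

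### 2.3. Examples and values of the constants

**Example 1 (the least favorable monotone shape).** Let $\vartheta=1.3242\ldots$ be the root of $\tan\vartheta=3\vartheta$ in $(0,\pi/2)$, and let $\mu=\sin^2\vartheta$. Then
$$J_1=\frac{(4\vartheta)^{2/3}}{3\mu}=1.077\ldots .$$
To see this, put $w(x)=x(1-\mu x)$. The substitution $\mu x=\sin^2s$ gives
$$\int_0^1w^{-1/2}=\frac{2\vartheta}{\sqrt\mu},\qquad \int_0^1xw^{-3/2}=\frac{6\vartheta}{\sqrt\mu}.$$
For $K=K_a$, the Hölder and arithmetic–geometric mean inequalities give
$$\begin{aligned}\int|K'|^{2/3}&\le\Big(\int w(K/a)\Big)^{1/3}\Big(\int|K'|\,w(K/a)^{-1/2}\Big)^{2/3}\\&\le(ay-\mu d^2)^{1/3}\Big(\frac{2\vartheta}{\sqrt\mu}\Big)^{2/3}\le\frac{(4\vartheta)^{2/3}}{3\mu}\,ay\,d^{-4/3}.\end{aligned} \tag{3}$$
Equality holds throughout, with $a=1$, for the solution of $K'=-w(K)^{3/2}$, $K(0)=1$, on $[0,\infty)$. Indeed, the two integrals above give $y-\mu d^2=y/3$. So the bound is approached by $\phi(t)=\operatorname{sign}(t)(1-K(|t|))$ on long symmetric intervals.

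**Example 2 (a parabola).** For $\phi=t^2$ we have $Q=t^2/2$. For small $a$, $d_+^2=\frac{16}{15}a^{5/2}$ and $d_-^2=\frac{2^{5/2}}{15}a^{5/2}$, and the supports have lengths $2\sqrt a$ and $2\sqrt{2a}$. This gives $J(\phi,x)=3.01\ldots$ for small $x$, so $J_2>3$. Finiteness of $J_2$ is proved in Section 5.8.

**Remark 1.** One has $0.23<\kappa_1\le\frac32$, and so $0.24<\kappa_1J_1<1.62$.

For the lower bound, take two constants at distance 4 in a cell of size $4^{2/3}$. They can be distinguished with error probability $\Phi(-2)$, so by Fano's inequality the information of the uniform prior exceeds $0.584$.

For the upper bound, the capacity of a convex body is at most $\log\sum_j(2\pi)^{-j/2}V_j$, where $V_j$ are its intrinsic volumes [Mourtada (2023), Theorem 2.1 and (2.5)]. For a monotone cell, $V_j=N^{3j/2}\pi^{j/2}/(j!\,\Gamma(1+j/2))$ [Gao and Vitale (2001)]. The $j$th term is at most $(eN/j)^{3j/2}$, so $c_1(N)\le(\frac32+o(1))N$.

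## 3. Confidence procedures

### 3.1. Construction

For a kernel $h$ define
$$e_h(u)=\exp\Big\{\lambda u\int h-\int h\,dX-\tfrac12\|h\|^2\Big\}.$$
This is nondecreasing in $u$, and $E_fe_h(\theta)=\exp(-\lambda\int hq)\le1$. Write $\tilde W(h)=\int h\,d\tilde W$ and $Z_a=-\tilde W(K_a)/d(a)$. If $h$ vanishes outside $\{K_a>0\}$, then
$$\log e_h(\theta+a+s)=\tfrac12d(a)^2+d(a)Z_a-\tilde W(h-K_a)-\tfrac12\|h-K_a\|^2+s\lambda\int h. \tag{4}$$
The procedure averages $e_h$ first over shapes and then over scales.

*Shapes.* Let $M=z^{1/(k+1)}$ and $m=\lceil M\ell^2\rceil$. A *skeleton* is a list of at most $m$ cells on disjoint intervals of the real line. The cells are nonincreasing in $|t|$ for $k=1$, concave in $t$ for $(2,+)$, and concave in $v=t^{-2}$ for $(2,-)$, where their intervals must stay away from 0. Each cell is specified by at most six numbers. These must be multiples of $z^{-p_0}$ in $[-z^{p_0},z^{p_0}]$, where $p_0$ is a large absolute constant. The logarithm of the number of skeletons is $O(M\ell^3)$.

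Attach to each cell the prior of Lemma 2. In $(2,-)$, apply the lemma in the variable $v$, with Lebesgue measure multiplied by the maximum of $|dt/dv|$ on the cell, and compute the size in the corresponding norm. The actual channel is a noisier version of this one, so the bound on $\mathrm{Red}_\pi$ remains valid by data processing.

Choose a skeleton uniformly. Draw $h$ independently on its cells, and set $h=0$ elsewhere. In $(2,+)$, subtract from $h$ its orthogonal projection on $t1_R$, where $R$ is the union of the intervals. Let $\pi_j$ be the law of $2^{j/2}h(2^jt)$, restricted, without renormalizing, to kernels on $D$ of norm at most $2z$.

*Scales.* The scale is located by dyadic contrasts, following an idea of Cai, Low and Xia (2013). With $s_j=2^{-j}$ let
$$\xi_j=s_j^{-1/2}\int_{s_j/2<|t|<s_j}\sigma_j(t)\,dY(t),\qquad \hat\jmath=\min\{j\ge1:\xi_j\le4z\}.$$
Here $\sigma_j(t)=\operatorname{sign}(t)$ for $k=1$, and $\sigma_j(t)=\operatorname{sign}(|t|-3s_j/4)$ for $k=2$. For each sign set
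$$\mathcal E(u)=\sum_{j\ge1}2^{-|j-\hat\jmath|}\int e_h(u)\,\pi_j(dh),\qquad U=\inf\{u:\mathcal E(u)\ge400/\alpha\}. \tag{5}$$
The final interval is $\mathrm{CI}_*=[-U_-,U_+]$, taken to be empty if the endpoints are reversed. It is not randomized.

### 3.2. Analysis of the confidence intervals

Let $j_*=\min\{j\ge1:E_f\xi_j\le z\}$.

**Lemma 3.** (i) *$cz2^{j_*/2}\le\omega_+(z)+\omega_-(z)\le Cz2^{j_*/2}$.*

(ii) *For every $\zeta$ with $\|\zeta\|\le2z$, $\ E_{f+\zeta}2^{|\hat\jmath-j_*|}\le65$.*

Part (ii) allows the same data to be used for the scale and for the likelihood ratios.

**Proposition 2.** *For all sufficiently small $\alpha$, $\mathrm{CI}_*\in\mathcal I_\alpha(F_k)$.*

The next lemma converts a loss of log evidence into length. Let
$$\mathcal A=\{\omega(z+i/z):i\in\mathbb Z,\ |i|\le z\ell\}.$$

**Lemma 4.** *Let $U$ be defined as in (5) from any nondecreasing random function $\mathcal E$, and let $0\le\epsilon\le\frac12$. Suppose that for all $a\in\mathcal A$ and $s\ge0$,*
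$$\log\mathcal E(\theta+a+s)\ge\tfrac12d(a)^2+d(a)Z_a-\Lambda_a+(1-\epsilon)y(a)s,$$
*where $E(\Lambda_a-r_a)_+\le z^{-2}$ for constants $r_a\ge0$. Then*
$$E(U-\theta)_+\le\int_0^\infty\Phi(z-d(a))\,da+\max_{a\in\mathcal A}\frac{r_a}{(1-\epsilon)y(a)}+C\ell^2z^{-2}\omega(z).$$

**Theorem 2.** *For $k=1,2$, uniformly over $f\in F_k$,*
$$E_fL(\mathrm{CI}_*)\le\big\{1+(\kappa_kJ_k+o(1))z^{\gamma-2}\big\}L^*_\alpha(f).$$

Theorems 1 and 2 and Proposition 2 together give (1).

## 4. Discussion

Since $z^2\sim2\log(1/\alpha)$, the excess price is of order $(\log1/\alpha)^{-2/3}$ for monotone functions and $(\log1/\alpha)^{-4/5}$ for convex functions. These are the familiar rates for estimating a whole bounded monotone or convex function under squared error, with $\log(1/\alpha)$ in the role of sample size. They arise because the best kernel $K_a$ is itself an unknown shape constrained function, of norm about $z$.

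The results are uniform in $n$ and $f$ but asymptotic in $\alpha$. They do not supply a better numerical factor at $\alpha=0.05$, and the mixture (5) is not designed for computation. Closed forms for $\kappa_1$, $\kappa_2$ and $J_2$ remain open. Regression with a discrete design is not treated.

## 5. Proofs

### 5.1. Proof of Lemma 1

(i) Only $(2,-)$ needs proof, and the two half intervals can be treated separately. On $(0,\frac12)$ we have $\mathcal U^*h=h-3tG$, where $G(t)=\int_t^{1/2}s^{-2}h(s)\,ds$. For bounded $h$,
$$\|\mathcal U^*h\|^2-\|h\|^2=\int(6t^3GG'+9t^2G^2)=[3t^3G^2]_0^{1/2}=0 .$$
So $\mathcal U^*$ is an isometry and the transformed noise is white. It also follows that $\mathcal U$ is a contraction which preserves norms on the orthogonal complement of its null space. That null space consists of the multiples of $t$. Direct integration gives
$$\mathcal U1=-\tfrac12,\qquad \mathcal Ut=0,\qquad \mathcal U(t-x)_+=\tfrac12x(1-x^2/t^2)_+ .$$
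Hence $\mathcal Uf=\frac12(Q-f(0))$.

(ii) Let $u=f(0)\pm a$, and let $g\in F_k$ have $g(0)=u$. The difference of the drifts of $X$ under $g$ and $f$ has norm at most $\|g-f\|$. Its inner product with $K_a$ is at least $\lambda\int K_a(a-q)=d(a)^2$. Thus $\|g-f\|\ge d(a)$.

In $(1,+)$ equality is obtained by replacing $f$ with $\max(f,u)$ on $t\ge0$, and $(1,-)$ is symmetric. In $(2,+)$ take $g=\max(f,u+\beta t)$.

In $(2,-)$, the function $Q$ is continuous, nondecreasing in $|t|$, and strictly increasing in $|t|$ where it is positive. Let $(0,b)=\{0<t<\frac12:Q(t)<a\}$. Choose $\chi(t)=u+pt$ so that $\int_0^bt(\chi-f)=0$. Put $g=\chi$ on $[0,b]$ and $g=f$ beyond $b$. Then $\mathcal U(g-f)=K_a$ on $(0,\frac12)$, and $g-f$ is orthogonal to $t$. So $g-f$ and $K_a$ have the same norm there.

Letting $t\uparrow b$ in this identity gives $(\chi-f)(b)=K_a(b-)\ge0$, and this value is zero if $b<\frac12$. The concave function $\chi-f$ is negative at 0 and orthogonal to $t$ on $(0,b)$. It is therefore positive somewhere in $(0,b)$, and hence at all $t_1<b$ close to $b$. For any $t_1\in(0,b)$ with $\chi(t_1)>f(t_1)$,
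$$g=\chi\ \text{ on }[0,t_1],\qquad g=\max(\chi,f)\ \text{ on }[t_1,\tfrac12]. \tag{6}$$
So $g$ is convex on $[0,\frac12]$, and $p>f'(0+)$. The same construction on the left has slope less than $f'(0-)$. The two halves therefore join to a convex function.

(iii) The norm $\|\lambda(a+\beta t-q)_+\|$ is jointly convex in $(a,\beta)$, and its square is continuously differentiable. It vanishes at $a=0$, with $\beta$ a subgradient of $f$ at 0 in $(2,+)$. This gives the convexity of $d$ and $d(0+)=0$. The envelope theorem gives $dd'=y$. Finally, $d'\ge d/a$ by convexity. ∎

### 5.2. Proof of Lemma 2

Capacity is unchanged by translations, by changes of sign, and by the isometries $h\mapsto\sqrt s\,h(s\,\cdot)$. These maps preserve size. They reduce any cell to one with $\tau=S=N$, and all centered cells of size $N$ to the same cell.

A centered cell of size $N_1+N_2$ contains a product of centered cells of sizes $N_1$ and $N_2$. For $k=1$, place two squares along the diagonal. For $k=2$, use the values and slopes of $t^2/2$ at $0$, $N_1$ and $N_1+N_2$. Information adds under product priors, so $c_k$ is superadditive and nondecreasing. By Fekete's lemma the limit equals the supremum, which is clearly positive.

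The centered cell of size 1 has $L_2$ metric entropy at most $C\varepsilon^{-1/k}$ [Birman and Solomjak (1967) for $k=1$, Bronshtein (1976) for $k=2$]. The cell of size $N$ is isometric to its multiple by $N^{k+1/2}$, so it has a $\sqrt N$-net of log cardinality at most $CN$. The information of $\pi$ is at most $\int\mathrm{KL}(P_h\|P)\,d\pi$ for any law $P$. Taking $P$ to be the uniform mixture over the net gives $c_k(N)\le CN+N/2$.

Now take any convex cell, normalized to have domain $[0,N]$ and slopes in $[-N,0]$. Its product with its mirror image lies in a centered cell of size $2N$. So its capacity is also at most $\kappa_kN$.

On a fine finite net of a cell, let $\pi$ maximize the information. The derivative of the information in the direction $\delta_h-\pi$ is $\mathrm{Red}_\pi(h)-\int\mathrm{Red}_\pi d\pi$. Hence $\mathrm{Red}_\pi\le\kappa_kN$ on the net. Moreover,
$$\mathrm{Red}_\pi(K)=-E\log\int\exp\{-\tilde W(h-K)-\tfrac12\|h-K\|^2\}\,\pi(dh). \tag{7}$$
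Since $E\tilde W(K)=0$, this implies
$$|\mathrm{Red}_\pi(K)-\mathrm{Red}_\pi(\tilde K)|\le\tfrac12\max_{h\in\operatorname{supp}\pi}\big|\|h-K\|^2-\|h-\tilde K\|^2\big|. \tag{8}$$
A sufficiently fine net therefore gives the last assertion. ∎

### 5.3. Proof of Lemma 3

Let $\psi(t)=f(t)-f(-t)$ for $k=1$. For $k=2$ let
$$\psi(t)=f(t)+f(-t)-2f(0)=\int(t-|x|)_+\,\nu(dx).$$
Then $s_j^{-1/2}E\xi_j$ equals, respectively,
$$\int_{1/2}^1\psi(s_jx)\,dx\qquad\text{and}\qquad\int_{1/2}^{3/4}\{\psi(s_j(x+\tfrac14))-\psi(s_jx)\}\,dx .$$
Monotonicity of $\psi$, and its convexity when $k=2$, give
$$E\xi_j\ge\sqrt2\,E\xi_{j+1}\ge0,\qquad \tfrac18\psi(s_j/2)\le s_j^{-1/2}E\xi_j\le\tfrac12\psi(s_j).$$

(i) Let $0<s\le\frac12$. For $k=1$ we have $q\le\psi(s)$ on $|t|\le s$. In $(2,-)$ the same bound holds on $|t|\le s/2$. In $(2,+)$ we have $K_a(t)+K_a(-t)\ge2a-\psi(s)$ on $|t|\le s$. In every case $d(a)\ge\frac12(a-\psi(s))\sqrt s$. Taking $s=s_{j_*}/2$ proves the upper bound.

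If $j_*=1$, the lower bound follows from $d(a)\le a$. Otherwise take $s=2s_{j_*}$ and $a=\psi(s)/2\ge z/\sqrt s$. For $k=1$, one of $f(s)-f(0)$ and $f(0)-f(-s)$ is at least $a$, so $d(a)\le a\sqrt s$ for that sign. For $k=2$, the chord over $[-s,s]$ exceeds $f$ by $a$ at 0 and by at most $2a$ elsewhere, so $d_+(a)\le a\sqrt{8s}$. Convexity of $d$ now gives $\max_\pm\omega_\pm(z)\ge z/\sqrt{8s}$.

(ii) Under $f+\zeta$ the $\xi_j$ are independent with unit variance, and their means move by at most $2z$. Hence for $i\ge1$,
$$P(\hat\jmath\ge j_*+i)\le\alpha^i,\qquad P(\hat\jmath=j_*-i)\le\Phi\big((6-2^{(i-1)/2})z\big).$$
The terms with $i\ge7$ contribute $o(1)$ to the expectation. The others contribute at most 64. ∎

### 5.4. Proof of Lemma 4

For $a\in\mathcal A$ we have $|d-z|\le\ell$ and $1/y\le a/d^2\le C\omega(z)/z^2$. Since $\log(400/\alpha)\le z^2/2+2\ell$,
$$\log(400/\alpha)-d^2/2\le d(z-d)+\ell^2-1 .$$
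Put $\Delta=\max_a(r_a+\ell^2)/((1-\epsilon)y(a))$ and $V=U-\theta-\Delta$. The hypothesis gives
$$V\le a+\frac2y\big[d(z-d-Z_a)+(\Lambda_a-r_a)_+-1\big]_+ .$$
Thus $P(V>a)\le\Phi(z-d(a))+z^{-2}$ on $\mathcal A$. At the largest level it gives $E(V-a_{\max})_+\le C\omega(z)/z^2$.

Between consecutive levels $d$ changes by $1/z$, so $P(V>a)\le\Phi(z-d(a))+2/z$ on all of $[a_{\min},a_{\max}]$. By concavity this interval has length at most $2\ell\omega(z)/z$. Below $a_{\min}$ we have $\Phi(z-d(a))\ge1-z^{-2}$. Integrating $P(V>a)$ over $a>0$ and adding $\Delta$ completes the proof. ∎

### 5.5. Proof of Proposition 1

By the Neyman–Pearson lemma for $g_{f,a}$ against $f$, every $\mathrm{CI}\in\mathcal I_\alpha(F_k)$ satisfies
$$P_f(f(0)\pm a\in\mathrm{CI})\ge\Phi(z-d_\pm(a)). \tag{9}$$
Integration over $a$ gives the lower bound.

For the upper bound use $\mathcal E=|\mathcal A|^{-1}\sum_{a\in\mathcal A}e_{K_a}$, with the kernels of the given $f$. Markov's inequality gives coverage over all of $F_k$. By (4), Lemma 4 applies with $\epsilon=0$ and $\Lambda_a=r_a=\log|\mathcal A|\le C\ell$. Now use (2). ∎

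### 5.6. Proof of Theorem 1

Fix a continuous $\phi\in F_k$ and $\varepsilon>0$. By scaling take $x=1$, and let $a_\pm,y_\pm,I_\pm$ be as in the definition of $J(\phi,1)$. In this proof constants may depend on $\phi$ and $\varepsilon$.

*The prior.* Fix a large $H$. Divide $[-\frac12,\frac12]$ into an even number of equal intervals of length $\tau\sim Hz^{-\gamma}$, and set $f=z\phi$ at the division points. On each interval take a centered cell with the largest $S\le Hz\tau$ for which its range of values ($k=1$) or slopes ($k=2$) lies within that of $z\phi$ on the interval.

Any choice of members gives a function $f\in F_k$ with $f(0)=z\phi(0)$. Also $\|f/z-\phi\|_\infty\to0$, uniformly over the choices. For almost every $t$, the size of the cell containing $t$ tends to $H\min(\phi^{(k)}(t),H)^\gamma$.

Let $\Pi$ draw the members independently, from finitely supported priors with information at least $(1-1/H)$ times the capacity. Fix a sign and a compact interval $I^\circ$ that almost fills $I_\pm$ and lies in its interior. Call the cells within $I^\circ$ *inner*.

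Let $\iota$ be the sum over the inner cells of $\iota_i=\log(dP_h/dP_\pi)$, where $\pi$ is the prior of the cell and $h$ is the member drawn. By Fatou's lemma,
$$\liminf z^{-\gamma}E\iota\ge\Big(1-\frac1H\Big)\int_{I^\circ}\frac1H\,c_k\big((H-1)\min(\phi^{(k)},H)^\gamma\big)\,dt .$$
Put
$$\Delta=z^\gamma\Big(\kappa_k\int_{I_\pm}(\phi^{(k)})^\gamma-3\varepsilon\Big).$$
If $\Delta\le0$, then (9) suffices for this sign, so assume $\Delta>0$. By Lemma 2, we can choose $H$ and the two intervals $I^\circ$ so that $E\iota\ge\Delta+2\varepsilon z^\gamma$ for large $z$.

The $O(z^\gamma)$ variables $\iota_i$ are independent. They satisfy $Ee^{-\iota_i}=1$ and, by Jensen's inequality, $Ee^{\iota_i}\le\max_{h,h'}e^{\|h-h'\|^2}\le C$. Bernstein's inequality gives
$$P(\iota<\Delta+\varepsilon z^\gamma)\le e^{-cz^\gamma}. \tag{10}$$

*The least favorable functions.* Since $\mathcal U$ is bounded in the supremum norm, $q_f/z\to q_\phi$ uniformly. A uniform change of $q$ by $\delta$ changes $\omega$ by at most $\delta$. So there is a nonrandom interval $\Omega$ of length $o(z)$ about $za_\pm$ that contains every $a$ with $|d_f(a)-z|\le\ell$, for every $f$ in the support of $\Pi$.

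For $a\in\Omega$, the kernel $K_{f,a}/z$ converges uniformly to that of $\phi$. In $(2,+)$ this uses the uniqueness of $\beta$. Hence $d_f(a)\sim z$ and $y_f(a)\sim zy_\pm$, uniformly. In $(2,-)$ the numbers $b$ and $p/z$ of Section 5.1 also converge, because $Q_\phi$ is strictly increasing in $|t|$ where it is positive.

Fix $a\in\Omega$ and put $u=z\phi(0)\pm a$. By Section 5.1, and in particular (6), the function $g_{f,a}$ equals a broken line $\chi$ on $I^\circ$. It equals $\max(\chi,f)$ on the rest of $D$, with a minimum instead in $(1,-)$, and it equals $f$ off $D$. Here $\chi(0)=u$, the only possible knot of $\chi$ is 0, and its slopes are $O(z)$.

Condition on the cells that are not inner. Then $g_{f,a}$ depends on the inner cells only through at most two slopes, and it is Lipschitz in them. So the possible functions $g_{f,a}$ have a subset $\mathcal G$, with $|\mathcal G|\le Cz^6$, that is a $z^{-2}$-net.

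*Testing.* Let $P_1$ be the conditional mixture of the $P_f$, and let $P_0$ be the uniform mixture over $\mathcal G$. Coverage gives $P_0(u\notin\mathrm{CI})\le\alpha$. Hence
$$P_1(u\notin\mathrm{CI})\le z^{-2}+P_1\big(dP_1/dP_0>z^{-2}/\alpha\big).$$
Choose $g\in\mathcal G$ nearest to $g_{f,a}$, and put $\tilde d=\|f-g\|=d_f(a)+O(z^{-2})$. Then
$$\log(dP_1/dP_0)\le-\iota+\tilde d^2/2+\tilde dZ+C\ell,$$
where $Z$ is standard normal given $f$. We have $\log(1/\alpha)\ge z^2/2$ and $(z^2-\tilde d^2)/2\ge\tilde d(z-\tilde d)$. So, outside the event in (10), the inequality $dP_1/dP_0>z^{-2}/\alpha$ forces $Z>z-\tilde d+\Delta/\tilde d$. Removing the conditioning,
$$E_\Pi P_f(u\in\mathrm{CI})\ge E_\Pi\Phi\Big(z-d_f(a)+\frac\Delta{d_f(a)}\Big)-Cz^{-2}.$$

Integrate this over $\Omega$, and use (9) elsewhere. The error term contributes $o(1/z)$. Under the substitution $x=d_f(a)$ we have $da=(x/y_f)\,dx$. So the gain over the corresponding term of $E_\Pi B(f)$ is at least
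$$\frac{1-o(1)}{y_\pm}\int_{z-\ell}^{z+\ell}\{\Phi(z-x+\Delta/x)-\Phi(z-x)\}\,dx-o(1/z)=(1-o(1))\frac{\Delta}{zy_\pm}.$$
Add the two signs, and note that $B(f)\sim z(a_++a_-)$ by (2). This yields
$$E_\Pi E_fL(\mathrm{CI})\ge\big\{1+(\kappa_kJ(\phi,1)-C\varepsilon-o(1))z^{\gamma-2}\big\}E_\Pi B(f),$$
where this $C$ depends only on $\phi$. By Proposition 1, $L^*_\alpha$ may replace $B$. Since $\varepsilon$ and $\phi$ are arbitrary, the theorem follows. ∎

### 5.7. Proof of Proposition 2

The variable $e_h(\theta)$ is at most $\exp\{-\tilde W(h)-\|h\|^2/2\}$. This is $dP_{f+\zeta}/dP_f$ for some $\zeta$ with $\|\zeta\|=\|h\|\le2z$. By Lemma 3(ii),
$$E_f\mathcal E(\theta)\le65\sum_j2^{-|j-j_*|}\le195 .$$
If $U<\theta$, then $\mathcal E(\theta)\ge400/\alpha$. So each endpoint fails with probability less than $\alpha/2$. ∎

### 5.8. Proof of Theorem 2

**Step 1: localization.** Rescale both axes, keeping unit noise, so that $s_{j_*}$ becomes 1. By Lemma 3 and (2), $B(f)\asymp z$.

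Suppose the domain extends beyond $[-T,T]$, where $T=z^4$. Let $d^T$ and $\omega^T$ be computed on $D\cap(-T,T)$. We claim that
$$\omega^T(x)\le\omega(x)+2x/\sqrt T .$$
Let $a=\omega^T(x)$, and assume that $a'=a-2x/\sqrt T>0$.

In the three problems with $\beta=0$, the function $q$ is nondecreasing in $|t|$. If $q<a'$ somewhere outside the window, then $K_a>x/\sqrt T$ on an interval of length $T$ inside it, which is impossible. So $d(a')=d^T(a')\le x$.

In $(2,+)$, let $\beta$ be the slope for the window. If $a+\beta t-q\ge0$ at $T$ or $-T$, then concavity gives $x^2\ge a^2T/3>x^2$. So this function is negative outside the window, and $d(a)\le x$. This proves the claim.

Restriction to the window therefore increases $B(f)$ by a factor of at most $1+O(z^{-2})$. Kernels on the window are kernels on $D$, and (4) and Lemma 4 hold unchanged for the restricted quantities. From now on all quantities are computed on a domain within $[-z^4,z^4]$.

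Fix $a\in\mathcal A$, and write $K=K_a$ and $I=\{K>0\}$. Then
$$c/z\le a\le Cz,\qquad y\ge cz,\qquad \sup K\le3a .$$
In $(2,+)$ the last bound follows from concavity, which gives $ay\ge d^2\ge\frac13|I|\sup K^2\ge\frac13y\sup K$.

**Step 2: partitions.** We construct at most $m$ disjoint intervals $I_i\subset I$, with union $R$, that have the following properties.

- (P1) On $I_i$, $K$ belongs to a cell of size $N_i$ whose members satisfy $|h-K|\le CM^{-k}K$.
- (P2) $\int_{R^c}K^2\le M$ and $\int_{R^c}K\le y/z$.
- (P3) $|I_i|\ge z^{-10}$, and $K\ge z^{-12}$ on $R$. In $(2,-)$, $|t|\ge z^{-10}$ on $R$. In $(2,+)$, $K\ge z^{-3/5}\sup K$ on $R$, and $|R|\ge|I|/2$.

*Monotone case.* Put $x_i=e^{-i/M}$, and take $I_i=\{x_i<K/a\le x_{i-1}\}$ for $1\le i\le10M\ell$. Discard the intervals shorter than $z^{-10}$. The three properties follow from the bounds of Step 1. Set
$$\mathcal N(a)=\sum_iN_i=\sum_i|I_i|^{1/3}\{a(x_{i-1}-x_i)\}^{2/3}.$$

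*Convex case.* In $(2,+)$ consider the interval $I$. In $(2,-)$ consider separately its parts on the two sides of 0. Cut each such interval at the points whose distance from an end is $2^{-i}$ times its length, $i\ge1$. Call the resulting open intervals *blocks*. We claim that every block $A$ satisfies
$$\sup_AK\le C\inf_AK,\qquad |A|\,\nu(A)\le C\inf_AK. \tag{11}$$
The derivative of a positive concave function is at most, in absolute value, the function divided by the distance to the ends of its domain. This proves (11) in $(2,+)$.

In $(2,-)$, on $(0,b)$, we have
$$K=\tfrac12\Big(a-\int_{x>0}x(1-x^2v)_+\,\nu(dx)\Big),\qquad v=t^{-2}.$$
This is positive and concave in $v\in(b^{-2},\infty)$, with derivative $\frac12\int_{(0,t)}x^3\nu(dx)$. The image of $A$ has length comparable to $|A|/t^3$, and comparable to its distance from $b^{-2}$. So the same derivative bound gives (11).

Put $N(A)=|A|^{3/5}\nu(A)^{2/5}$. By (11),
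$$N(A)^5\le C\int_AK^2\le C\min\{a^2|A|,\ y^2/|A|\}. \tag{12}$$
At most four blocks have length in any dyadic range, so
$$\sum_AN(A)\le C(ay)^{1/5}. \tag{13}$$
These bounds hold for every convex function and every level. Since $\int_A(f'')^{2/5}\le N(A)$ and $d^2\le ay$, they also show that $J_2<\infty$.

Retain the blocks of length at least $z^{-10}$ on which $\inf K\ge z^{-3/5}\sup_I K$ in $(2,+)$, or $\inf K\ge z^{-10}$ in $(2,-)$. There are $O(\ell)$ of them. Call a partition of the retained blocks into at most $m$ open intervals, up to endpoints, *fine* if each piece of $A$ has length at most $|A|/M$ and mass at most $\nu(A)/M$. Cutting at equally spaced points and at quantiles of $\nu$ gives a fine partition with $O(M\ell)$ pieces.

Let $\mathcal N(a)$ be the infimum of $\sum|I_i|^{3/5}\nu(I_i)^{2/5}$ over fine partitions. Take one within 1 of the infimum, and discard the pieces shorter than $z^{-10}$.

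On each piece use the cell given by the end values and slope range of $K$. Its members differ by at most $C|I_i|\nu(I_i)$, so (11) gives (P1). In $(2,+)$ its size is $|I_i|^{3/5}\nu(I_i)^{2/5}$. In $(2,-)$, the weight $\varrho=|dt/dv|$ varies by a factor $1+O(1/M)$ on the piece. Up to such a factor, the fifth power of the size is
$$\varrho\,(|I_i|/\varrho)^3(\varrho\,\nu(I_i))^2=|I_i|^3\nu(I_i)^2 .$$

In $(2,+)$, the blocks discarded for their small values have $K\le Cz^{-3/5}\sup K$. By concavity their total length is at most $Cz^{-3/5}|I|$. They contribute $O(z^{1/5})$ to $\int K^2$ and $O(z^{-6/5}y)$ to $\int K$. All other discarded parts, in either problem, contribute $O(z^{-4})$ to both integrals. This proves (P2) and (P3).

**Step 3: the loss of evidence.** By (P3) and the derivative bound, all parameters of these cells, and the reciprocals of their lengths, are bounded by fixed powers of $z$. Shrink each interval to grid endpoints. For $k=2$, add to $K$ an affine function of $t$ or $v$ that moves the end values to the grid. Then enlarge the range of values or slopes to grid endpoints.

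If $p_0$ is large enough, this gives a skeleton whose cells contain functions within $z^{-20}$ of $K$. Their sizes are at most $N_i+1$, and (P1)–(P3) persist up to constants. We keep the notation $R$.

Let $\pi$ be the product prior of this skeleton, before any projection. Since $zM^{-k}=M$, every draw has $\|h-K\|\le CM$. Define
$$\Lambda^0=-\log\int\exp\{-\tilde W(h-K)-\tfrac12\|h-K\|^2\}\,\pi(dh).$$
By (7), (8), Lemma 2, (P2) and additivity over disjoint intervals,
$$E\Lambda^0\le(1+C/M)\kappa_k\mathcal N(a)+Cm .$$
Also $\Lambda^0$ is a $CM$-Lipschitz function of the noise. Gaussian concentration gives $E(\Lambda^0-E\Lambda^0-CM\ell)_+=o(z^{-2})$.

In $(2,+)$ the projection must be accounted for. We have $\int tK=0$ and $\int_Rt^2\ge c|I|^3$. By (P1) and (P2), $|\int th|\le CM^{-2}|I|y$. So on $R$ the subtracted function is bounded in absolute value by
$$CM^{-2}\sup K\le Cz^{-1/15}K .$$
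Let $\mathbf e=t1_R/\|t1_R\|$. The projection sets $\langle h,\mathbf e\rangle$ to zero and leaves the orthogonal coordinates unchanged. Completing the square shows that it lowers the exponent in $\Lambda^0$ by at most $\frac12(\tilde W(\mathbf e)-\langle K,\mathbf e\rangle)^2$. Since $\int_RtK=-\int_{R^c}tK$, we have $\langle K,\mathbf e\rangle^2\le C\int_{R^c}K^2\le CM$.

In all four problems, then, every final draw equals $(1+o(1))K$ on $R$ and vanishes elsewhere. It is a kernel of norm at most $2z$, with $\lambda\int h\ge(1-o(1))y$.

Keep only this skeleton and the term $j=j_*$ in (5), and apply (4). The additional loss is $O(M\ell^3)+|\hat\jmath-j_*|\log2$, and the last term has an exponential tail by Lemma 3. So the hypothesis of Lemma 4 holds with $\epsilon=o(1)$ and
$$r_a=(1+C/M)\kappa_k\mathcal N(a)+CM\ell^3 .$$
Now $M\ell^3=o(z^\gamma)$ and $1/y\le Ca/z^2$. In view of (2) and $B\le L^*_\alpha$, it remains to prove that
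$$\sum_\pm\frac{\mathcal N_\pm(a_\pm)}{y_\pm(a_\pm)}\le(J_k+o(1))\,z^{\gamma-2}(a_++a_-), \tag{14}$$
uniformly in $f$ and in $a_\pm\in\mathcal A_\pm$.

**Step 4: proof of (14) for monotone functions.** By Hölder's inequality,
$$\mathcal N(a)\le\Big(\sum_i|I_i|\,w(x_i)\Big)^{1/3}\Big(a\sum_i(x_{i-1}-x_i)\,w(x_i)^{-1/2}\Big)^{2/3}.$$
The function $w$ varies by a factor $1+O(1/M)$ on each $[x_i,x_{i-1}]$. Up to that factor, the two sums are at most $\int w(K/a)$ and $\int_0^1w^{-1/2}$. As in (3),
$$\mathcal N(a)\le(1+O(1/M))J_1\,ay\,d^{-4/3}.$$
Since $d\sim z$, this gives (14).

**Step 5: proof of (14) for convex functions.** Consider any sequence $z\to\infty$, with arbitrary $f$ and $a_\pm$. Rescale both axes so that $a_++a_-=1$ and all norms are divided by $z$. Then $d_\pm(a_\pm)\to1$, and (11)–(13) are unchanged. We must show that
$$\limsup\sum_\pm\mathcal N_\pm/y_\pm\le J_2 .$$

Take a fine partition with $O(M\ell)$ pieces for each sign. Refine both by all their cut points and by 0. The resulting partitions are still fine. Obtain a convex function $\bar f$, with the same value and one-sided slopes at 0 as $f$, by spreading $\nu$ uniformly over each piece and leaving it unchanged elsewhere. Then
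$$\mathcal N_\pm\le\sum_{A\text{ retained}}\int_A(\bar f'')^{2/5},\qquad \int_A(\bar f'')^{2/5}\le N(A). \tag{15}$$
The functions $x\mapsto(t-x)_+$ and $x\mapsto x(1-x^2/t^2)_+$ are 2-Lipschitz on $x\ge0$. So for both signs, by (11),
$$\|\bar q-q\|_\infty\le2\sum|I_i|\nu(I_i)\le C\ell/M\to0 ,$$
where the sum runs over all pieces. Hence $\bar\omega-\omega\to0$ uniformly.

Fix a small $\varepsilon>0$. Let $\bar a,\bar K,\bar y$ correspond to $\bar f$ at the norm $x=1-\varepsilon$. Concavity of $\omega$ gives
$$(1-\varepsilon)a-o(1)\le\bar a\le a+o(1).$$
Pass to a subsequence along which each $y_\pm$ is bounded or tends to infinity. If $y\to\infty$, then $\mathcal N/y\to0$ by (13). So consider a sign for which $y$ is bounded. Then $a\ge d^2/y$ is bounded away from zero. Below, $C'$ may depend on the bound on $y$, but not on $\varepsilon$.

First, with $d=d(a)$, concavity gives
$$\frac1{\bar y}\ge\bar\omega'(x)\ge\frac{\bar\omega(d)-\bar\omega(x)}{d-x}\ge\omega'(d)-o(1)=\frac1y-o(1). \tag{16}$$

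Next we show that eventually
$$\|K-\bar K\|^2\le C'\varepsilon. \tag{17}$$
In $(2,-)$ this follows from $\|K-\bar K\|_\infty\le\varepsilon$, $\int(K+\bar K)=2(y+\bar y)$ and (16).

In $(2,+)$ put $K^*=(a+\bar\beta t-q)_+$, so that $|K^*-\bar K|\le2\varepsilon a$. By concavity, $K^*\ge a/2$ on at least half of its support, and there $\bar K\ge a/4$. Since $\|\bar K\|\le1$, the supports of $K^*$ and $\bar K$ have length at most $C/a^2$. Hence $\|K^*-\bar K\|\le C\varepsilon$. From $\int tK=0$ we get $\langle K^*,K\rangle\ge\|K\|^2$, and so
$$\|K^*-K\|^2\le\|K^*\|^2-\|K\|^2\le C\varepsilon .$$
This proves (17).

Finally, let $A$ be a block not contained in the interval $\{\bar K>0\}$. Then $\bar K$ vanishes on one of the two blocks adjacent to $A$. Adjacent blocks have comparable lengths and, by (11), comparable values of $K$. So (17) gives $\int_AK^2\le C'\varepsilon$. By (12), the total contribution of all such blocks to (15) is at most
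$$C'\sum_{i\in\mathbb Z}\min(\varepsilon,2^i,2^{-i})^{1/5}=:\eta(\varepsilon),$$
and $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.

Since $y\ge d^2/a\ge1-o(1)$, it follows from (15) and (16) that
$$\begin{aligned}\limsup\sum_\pm\frac{\mathcal N_\pm}{y_\pm}
&\le\limsup\sum_\pm\frac1{\bar y_\pm}\int_{\{\bar K_\pm>0\}}(\bar f'')^{2/5}+2\eta(\varepsilon)\\
&\le(1-\varepsilon)^{-8/5}J_2+2\eta(\varepsilon).\end{aligned}$$
The last step uses $J(\bar f,x)\le J_2$ and $\bar a_++\bar a_-\le1+o(1)$. Letting $\varepsilon\to0$ proves (14), and with it the theorem. ∎
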